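# DIMENSION-FREE EFFICIENCY ESTIMATES FOR MONOTONE LIPSCHITZ VARIATIONAL INEQUALITIES IN THE MAXIMUM AND SPECTRAL NORMS

Claude

*Autonomous unpublished manuscript*

UDC 517.988

**Abstract.** *Variational inequalities are considered on closed convex subsets of the unit cube or of the unit ball of the spectral norm. The operator is assumed to be monotone and $L$-Lipschitz, from the norm to its dual, on the whole ball. Every Bregman divergence that is strongly convex in these norms gives an efficiency estimate on the ball that grows with the dimension. We show that this growth can be avoided. A two-stage method that builds its divergence from the observed operator values, combined with an outer averaging loop, reaches the gap $O(L/\ln N)$ after $N$ operator evaluations in every dimension, without knowing $L$. On cubes of dimension greater than $N$, no deterministic method guarantees a gap of smaller order than $L/\ln^2N$. For absolute norms a criterion is proved: a family of unit balls admits a uniform deterministic rate of convergence if and only if the norms do not contain arbitrarily large copies of $\ell_1^k$, with distortion at most 2, on disjointly supported vectors.*

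**Keywords:** *variational inequality, monotonicity, Lipschitz condition, two-stage method, Bregman divergence, oracle complexity, spectral norm.*

## INTRODUCTION

Variational inequalities with monotone operators cover convex minimization, saddle-point problems and many equilibrium models. The basic methods for Lipschitz operators are due to Korpelevich [2] and Popov [3]. Their non-Euclidean versions [4–6] replace the squared distance by a Bregman divergence $V$ suited to the feasible set $C$. Nomirovskii, Rublyov and Semenov [1] studied a two-stage method of this type. For a monotone operator they bounded the gap after $N$ iterations by a quantity of order $LR_C/(\sigma N)$. Here $\sigma$ is the strong convexity constant of the distance generating function and $R_C=\max_{y\in C}V(y,x_1)$.

The value of such estimates depends on the ratio $R_C/\sigma$. On the simplex in $\mathbb R^n$ it can be made of order $\ln n$. On the cube $[-1,1]^n$ with the maximum norm it is at least $n/2$ for every divergence (Remark 1), so the estimate is uninformative for $N<n$. The same obstacle arises for the spectral norm of matrices.

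This obstacle has been overcome for special problems. For gradients of convex functions, the conditional gradient method has the rate $O(1/N)$ in any norm, which is nearly optimal for minimization on cubes and spectral balls [7]. Sherman's area convexity [8] handles bilinear games between a box and a simplex. For general monotone operators there are methods with coordinatewise adaptive steps [9, 10], but their estimates contain the dimension or a sum of coordinatewise smoothness constants. We know of no earlier bound, in terms of $L/\varepsilon$ alone, on the number of evaluations needed to solve a monotone Lipschitz inequality on the cube to accuracy $\varepsilon$.

The present paper proves such a bound. For operators that are monotone and Lipschitz on a cube or a spectral ball, we obtain the gap $O(L/\ln N)$ with an absolute constant (Theorem 2). The method does not use the Lipschitz constant, a feature asked for in the conclusions of [1]. We then determine which families of absolute norms admit a dimension-free deterministic rate (Theorem 3). The only obstruction turns out to be the $\ell_1$ geometry of the simplex, which is the standard favorable example for Bregman methods. A complementary lower estimate shows that, for deterministic methods, a dimension-free rate on the cube has to be logarithmic (Theorem 4).

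The main tool is an inequality for nonlinear monotone operators (Lemma 1). It is related in spirit to Hájek's compactness theorem for derivatives of smooth functions on $c_0$ [11], but it requires no potential. The other ingredients have the following antecedents. Metrics built from observed vectors come from AdaGrad [12] and Shampoo [13]. Lemma 2 is a finite quantitative relative of the disjointification in Pfitzner's theorem [14]. The outer loop follows the ideas of contracting-point methods [15] and of best response dynamics [16]. The termination argument in Theorem 3 resembles those used for infinite games [17]. The lower estimates use the resisting oracles of [18, 7]; query lower bounds for games on simplices are studied in [19, 20].

## PROBLEM STATEMENT AND ALGORITHM DESCRIPTION

Let $E$ be a finite-dimensional real space with norm $\|\cdot\|$ and closed unit ball $B$. We write $\|\cdot\|_*$ for the norm of the dual space $E^*$ and $(g,x)$ for the pairing. Let $C\subseteq B$ be nonempty, closed and convex. We consider the problem: find

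$$x\in C:\quad (Ax,y-x)\ge0\quad\forall\,y\in C.\tag{1}$$

The operator $A$ is assumed to be monotone and $L$-Lipschitz on $B$, or on a larger ball when this is stated:

$$(Ax-Ay,x-y)\ge0,\qquad \|Ax-Ay\|_*\le L\|x-y\|.$$

As in [1], accuracy is measured by the gap function

$$G(x)=\max_{y\in C}(Ay,x-y).$$

By rescaling, a ball of radius $r$ in place of $B$ multiplies all estimates by $r^2$.

Following the idea of [21], we call a random point $Y$ with finitely many values in $C$ a *certificate*. Its residual and its dissipation are

$$\operatorname{Res}(Y)=\max_{z\in C}\mathbb E(AY,Y-z),\qquad D(Y)=\mathbb E(AY,Y-\mathbb EY)=\tfrac12\mathbb E(AY-AY',Y-Y'),$$

where $Y'$ is an independent copy of $Y$. Monotonicity and the choice $z=\mathbb EY$ give

$$0\le D(Y)\le\operatorname{Res}(Y),\qquad G(\mathbb EY)\le \operatorname{Res}(Y).\tag{2}$$

For the uniform distribution on a list $y_1,\dots,y_k$ we write $D(y_1,\dots,y_k)$ and $\operatorname{Res}(y_1,\dots,y_k)$.

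We say that $E$ is of *matrix type* if it consists of all real block-diagonal matrices with prescribed, possibly rectangular, blocks and carries the spectral norm. Then $(g,x)=\operatorname{tr}(g^Tx)$, and $\|g\|_*$ is the sum of the singular values of $g$. One block gives the usual spectral norm. Blocks of size $1\times1$ give $\ell_\infty^n$, whose unit ball is the cube. Column blocks give products of Euclidean balls.

**Remark 1.** Let $V$ be generated by a function that is $\sigma$-strongly convex on the cube in the maximum norm. Start from the origin and replace its coordinates, one at a time, by independent random signs. Each replacement increases the expectation of $V(\cdot,x_1)$ by at least $\sigma/2$. Hence $R_C/\sigma\ge n/2$. Diagonal matrices give the same bound for the spectral ball in $\mathbb R^{n\times n}$.

For a matrix $g$ put $|g|_l=(gg^T)^{1/2}$ and $|g|_r=(g^Tg)^{1/2}$. Define the quadratic form

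$$q_g(x)=\operatorname{tr}(x^T|g|_l\,x)+\operatorname{tr}(x\,|g|_r\,x^T).$$

It satisfies

$$0\le q_g(x)\le2\|g\|_*\|x\|^2.\tag{3}$$

**Algorithm 1. The two-stage method with adaptive divergence.** Let $E$ be of matrix type and $N\ge2$.

**Step 0.** Choose $x_1=y_0\in C$. Put $Q_1=0$, $\theta=N^{-1/2}$ and $t=1$.

**Step 1.** Calculate

$$y_t\in\arg\min_{y\in C}\{(Ay_{t-1},y)+Q_t(y-x_t)\},$$

$$x_{t+1}\in\arg\min_{x\in C}\{(Ay_t,x)+Q_t(x-x_t)\}.$$

**Step 2.** Put $\Delta_t=Ay_t-Ay_{t-1}$ and $Q_{t+1}=Q_t+\theta q_{\Delta_t}$. If $t<N$, increase $t$ by one and go to Step 1. Otherwise return the uniform distribution on $y_1,\dots,y_N$ and its mean $z_N$.

**Remark 2.** The function $Q_t(x-y)$ is the Bregman divergence of the convex quadratic form $Q_t$. It may be degenerate, and any minimizers may be taken. The algorithm makes $N+1$ evaluations, all in $C$. It is unchanged when $A$ is multiplied by a positive number. For $E=\ell_\infty^n$ we have $q_g(x)=2\sum_i|g_i|x_i^2$, so an iteration on the cube costs $O(n)$ operations besides the evaluation of $A$.

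## THE MAIN INEQUALITY FOR MONOTONE OPERATORS

Call vectors $w_1,\dots,w_k\in E$ *jointly bounded* if

$$\Big\|\sum_i\xi_iw_i\Big\|\le\max_i|\xi_i|\quad\forall\,\xi\in\mathbb R^k.$$

Let $\kappa_k(E)$ be the least number such that

$$\frac1k\sum_{i=1}^k\|h_i\|_*\le\kappa_k(E)\max_{\epsilon_i=\pm1}\Big\|\sum_{i=1}^k\epsilon_ih_i\Big\|_*\quad\forall\,h_1,\dots,h_k\in E^*.$$

The trace norm has cotype 2 [22]: for independent random signs, $\sum_i\|h_i\|_*^2\le c_0^2\,\mathbb E\|\sum_i\epsilon_ih_i\|_*^2$ with an absolute constant $c_0$. Therefore $\kappa_k(E)\le c_0/\sqrt k$ for all spaces of matrix type.

The next lemma holds in any norm. When $\kappa_k(E)$ is small, it says that a monotone operator cannot respond strongly in a separate direction at each of many points unless the dissipation between these points is large.

**LEMMA 1.** Let $a\ge1$, and let $A$ be monotone and 1-Lipschitz on $(1+a)B$. Let $y_1,\dots,y_k\in B$, and let $w_1,\dots,w_k$ be jointly bounded. Then, for every $\beta>0$,

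$$\frac1k\sum_{i=1}^k(Ay_i-A0,w_i)\le\frac2aD(y_1,\dots,y_k)+\frac{2a}\beta+8ae^\beta\Big(\kappa_k(E)+\frac1{\sqrt k}\Big).\tag{4}$$

**Proof.** Subtracting a constant from $A$ does not change $D$, so we assume $A0=0$. Let $\bar y$ be the mean of the $y_i$. Let $\xi_1,\dots,\xi_k$ be independent random variables on $[-1,1]$ with density $\pi(s)$ proportional to $e^{-\beta|s|}$. Then $\pi\ge1/M$, where $M=2e^\beta$. Put

$$W\xi=\sum_i\xi_iw_i,\qquad\Phi(\xi)=A(\bar y+aW\xi).$$

We have $\|\Phi\|_*\le2a$, and $\Phi$ is $a$-Lipschitz in the maximum norm. Hence, almost everywhere,

$$\Big\|\sum_ih_i\,\partial_i\Phi\Big\|_*\le a\max_i|h_i|\quad\forall\,h\in\mathbb R^k.\tag{5}$$

For a bounded function $f$ with $\mathbb Ef(\xi_i)=0$, integration by parts gives the Stein identity

$$\mathbb E[f(\xi_i)\Phi]=\mathbb E[\hat f(\xi_i)\,\partial_i\Phi],\qquad\hat f(s)=\frac1{\pi(s)}\int_s^1f(\tau)\pi(\tau)\,d\tau.\tag{6}$$

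For $f(s)=s$ the function $\hat f$ is even, and $0\le\hat f\le1/\beta$. Introducing independent random signs $\epsilon_i$ and using (5), we get

$$\mathbb E(\Phi,W\xi)=\mathbb E\sum_i\hat f(\xi_i)(\partial_i\Phi,w_i)=\mathbb E\Big(\sum_i\epsilon_i\partial_i\Phi,\sum_j\epsilon_j\hat f(\xi_j)w_j\Big)\le\frac a\beta.\tag{7}$$

Monotonicity at the points $y_i$ and $\bar y+aW\xi$ reads

$$a(Ay_i,W\xi)\le(Ay_i,y_i-\bar y)+a(\Phi,W\xi)-(\Phi,y_i-\bar y).\tag{8}$$

Let $\rho(s)=1/\pi(s)$ for $s\ge0$ and $\rho(s)=0$ for $s<0$. Then

$$\mathbb E\rho(\xi_i)=1,\qquad\mathbb E\,\xi_i\rho(\xi_i)=\tfrac12,\qquad\mathbb E\rho(\xi_i)^2\le M.$$

Multiply (8) by $\rho(\xi_i)/k$, sum over $i$ and take expectations. Since the $\xi_j$ are independent and centered, the left-hand side becomes $\frac a{2k}\sum_i(Ay_i,w_i)$. The first term on the right becomes $D(y_1,\dots,y_k)$.

For the second term, note that $\bar\rho=\frac1k\sum_i\rho(\xi_i)$ has mean 1 and variance at most $M/k$. By (7),

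$$a\,\mathbb E[\bar\rho\,(\Phi,W\xi)]\le\frac{a^2}\beta+2a^2\sqrt{M/k}.$$

In the third term we may replace $\rho$ by $f=\rho-1$, because $\sum_i(y_i-\bar y)=0$. For this $f$, the integral in (6) is a difference of two probabilities, so $|\hat f|\le M$. By (6) and (5), the third term is at most

$$\frac{2M}k\,\mathbb E\sum_i\|\partial_i\Phi\|_*\le2Ma\,\kappa_k(E).$$

Adding these bounds and dividing by $a/2$ gives (4). ■

For a space of matrix type and $k\ge2$, take $a=16$ and $\beta=\frac14\ln k$. Then (4) becomes

$$\frac1k\sum_{i=1}^k(Ay_i-A0,w_i)\le\frac18D(y_1,\dots,y_k)+\frac{c_1}{\ln k}\tag{9}$$

with an absolute constant $c_1$. To apply (9) to Algorithm 1, we must turn its steps into jointly bounded vectors.

**LEMMA 2.** Let $E$ be of matrix type and $v_1,\dots,v_k\in B$. There exist jointly bounded $w_1,\dots,w_k\in E$ such that, for all $i$ and all $g\in E^*$,

$$|(g,w_i-v_i)|\le\sum_{j>i}\sqrt{2\|g\|_*\,q_g(v_j)}.\tag{10}$$

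**Proof.** Define the contractions

$$a_j=(I-|v_j|_l)^{1/2},\quad b_j=(I-|v_j|_r)^{1/2},\quad U_i=a_{i+1}\cdots a_k,\quad V_i=b_{i+1}\cdots b_k,$$

where an empty product is $I$. Put $w_i=U_i^Tv_iV_i$. These operations preserve the block structure.

Let $p,r$ be Euclidean unit vectors. The singular value decomposition of $v_i$ gives

$$2|p^Tw_ir|\le(U_ip)^T|v_i|_l(U_ip)+(V_ir)^T|v_i|_r(V_ir).$$

Since $U_{i-1}=a_iU_i$ and $V_{i-1}=b_iV_i$, the right-hand side equals

$$\|U_ip\|_2^2-\|U_{i-1}p\|_2^2+\|V_ir\|_2^2-\|V_{i-1}r\|_2^2.$$

Summation yields $\sum_i|p^Tw_ir|\le1$, so the $w_i$ are jointly bounded.

Next, $(g,w_i-v_i)=(U_igV_i^T-g,v_i)$. Use the identity $U_i-I=\sum_{j>i}a_{i+1}\cdots a_{j-1}(a_j-I)$ and its analog for $V_i$. They give

$$\|U_igV_i^T-g\|_*\le\sum_{j>i}\big(\|(I-a_j)g\|_*+\|g(I-b_j)\|_*\big).$$

Let $g=\sum_\nu\sigma_\nu p_\nu r_\nu^T$ be a singular value decomposition. Since $0\le1-\sqrt{1-s}\le s$ on $[0,1]$,

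$$\|(I-a_j)g\|_*\le\sum_\nu\sigma_\nu\|v_j^Tp_\nu\|_2\le\big(\|g\|_*\operatorname{tr}(v_j^T|g|_lv_j)\big)^{1/2}.$$

In the same way, $\|g(I-b_j)\|_*\le\big(\|g\|_*\operatorname{tr}(v_j|g|_rv_j^T)\big)^{1/2}$. The sum of these two bounds is at most $\sqrt{2\|g\|_*q_g(v_j)}$. ■

## EFFICIENCY ESTIMATES OF THE ALGORITHMS

We first treat an operator given on a larger ball, for example on the whole space.

**THEOREM 1.** Let $E$ be of matrix type, let $C\subseteq B$ be nonempty, closed and convex, and let $A$ be monotone and $L$-Lipschitz on $17B$. Then, for every $N\ge2$, Algorithm 1 satisfies

$$G(z_N)\le\operatorname{Res}(y_1,\dots,y_N)\le\frac{cL}{\ln N},$$

where $c$ is an absolute constant.

**Proof.** By Remark 2 we may take $L=1$, so that $\|\Delta_t\|_*\le2$. Put

$$v_t=\tfrac12(y_t-x_{t+1})\in B,\qquad\delta=\frac1N\sum_{t=1}^N(\Delta_t,v_t),\qquad\omega=\operatorname{Res}(y_1,\dots,y_N).$$

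For $z\in C$, the optimality conditions in Step 1 give

$$(Ay_t,x_{t+1}-z)\le Q_t(z-x_t)-Q_t(z-x_{t+1})-Q_t(x_{t+1}-x_t),$$

$$(Ay_{t-1},y_t-x_{t+1})\le Q_t(x_{t+1}-x_t)-Q_t(x_{t+1}-y_t)-Q_t(y_t-x_t).$$

Adding them, we obtain

$$(Ay_t,y_t-z)+4Q_t(v_t)\le Q_t(z-x_t)-Q_t(z-x_{t+1})+2(\Delta_t,v_t).$$

By (3), $(Q_{t+1}-Q_t)(z-x_{t+1})\le16\theta$. Since $Q_1=0$, averaging over $t$ and maximizing over $z$ yields

$$\omega+\frac4N\sum_{t=1}^NQ_t(v_t)\le16\theta+2\delta\le20.\tag{11}$$

This proves the theorem for $N<256$. Let $N\ge256$. As $\omega\ge0$, inequality (11) implies

$$\binom N2^{-1}\sum_{s<t}q_{\Delta_s}(v_t)\le\frac{10}{\theta(N-1)}\le\frac{20}{\sqrt N}.\tag{12}$$

Put $k=\lfloor N^{1/8}\rfloor\ge2$, and choose a uniformly random subset $t_1<\dots<t_k$ of $\{1,\dots,N\}$. Apply Lemma 2 to $v_{t_1},\dots,v_{t_k}$. By (10), (12) and Jensen's inequality,

$$\delta=\mathbb E\,\frac1k\sum_i(\Delta_{t_i},v_{t_i})\le\mathbb E\,\frac1k\sum_i(\Delta_{t_i},w_i)+5N^{-1/8}.\tag{13}$$

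Now use (9) twice: for the points $y_{t_i}$ with the vectors $w_i$, and for the points $y_{t_i-1}$ with the vectors $-w_i$. The sum of the two inequalities is

$$\frac1k\sum_i(\Delta_{t_i},w_i)\le\frac18D(y_{t_1},\dots,y_{t_k})+\frac18D(y_{t_1-1},\dots,y_{t_k-1})+\frac{2c_1}{\ln k}.\tag{14}$$

The expression of $D$ through pairs of points and (2) give

$$\mathbb E\,D(y_{t_1},\dots,y_{t_k})=\frac{k-1}k\cdot\frac N{N-1}\,D(y_1,\dots,y_N)\le\omega.$$

Likewise, the expectation of the second dissipation in (14) is at most $D(y_0,\dots,y_{N-1})$. This does not exceed $\omega+4/N$, because $0\le(Ax-Ay,x-y)\le4$ on $B$. Combining (11), (13) and (14), we arrive at

$$\omega\le\frac\omega2+\frac{16}{\sqrt N}+\frac1N+\frac{10}{N^{1/8}}+\frac{4c_1}{\ln k}.$$

Since $\ln k\ge\frac1{16}\ln N$, the estimate for $\omega$ follows. The estimate for $G(z_N)$ follows from (2). ■

We next remove the assumption about the larger ball. The following scheme works in any norm. It calls an inner method that returns a certificate for an operator given on $RB$.

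**Algorithm 2. The outer averaging loop.** Choose $R\ge1$, $\gamma\in(0,1]$ and $J\in\mathbb N$. Put $\tilde Ax=A\big(x/(1+\gamma R)\big)$.

**Step 0.** Find $u_0\in\arg\min_{u\in C}(A0,u)$ and put $j=1$.

**Step 1.** Apply the inner method on $C$ to the operator $F_jy=\tilde A((1-\gamma)u_{j-1}+\gamma y)$, obtaining a certificate $Y_j$.

**Step 2.** Put $u_j=(1-\gamma)u_{j-1}+\gamma\,\mathbb EY_j$. If $j<J$, increase $j$ by one and go to Step 1. Otherwise return $u_J$.

If $A$ is monotone and $L$-Lipschitz on $B$, then each $F_j$ is monotone and $\gamma L$-Lipschitz on $RB$.

**LEMMA 3.** Let $A$ be monotone and $L$-Lipschitz on $B$. If each $Y_j$ has residual at most $\delta\gamma L$ for $F_j$, then

$$G(u_J)\le L\big(3\delta+2(1-\gamma)^J+2\gamma R\big).$$

**Proof.** Put $\omega=\delta\gamma L$ and $\bar y_j=\mathbb EY_j$. Let $Z_0=u_0$ and $Z_j=(1-\gamma)u_{j-1}+\gamma Y_j$, so that $\mathbb EZ_j=u_j$. Define

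$$p_j=\mathbb E\tilde AZ_j,\qquad\Gamma_j=\max_{y\in C}(p_j,u_j-y).$$

The choice of $u_0$ gives $\Gamma_0\le2L$. Let $D_j$ be the dissipation of $Y_j$ for $F_j$, and let $D_0=0$. Then $0\le D_j\le\omega$ and $\mathbb E(\tilde AZ_j,Z_j-u_j)=\gamma D_j$. The assumption on the residual means that

$$\max_{y\in C}(p_j,\bar y_j-y)\le\omega-D_j.\tag{15}$$

Apply monotonicity to independent copies of $Z_j$ and $Z_{j-1}$ and take expectations:

$$(p_j-p_{j-1},u_j-u_{j-1})+\gamma D_j+\gamma D_{j-1}\ge0.$$

Since $u_j-u_{j-1}=\gamma(\bar y_j-u_{j-1})$, this gives

$$(p_j,u_{j-1}-\bar y_j)\le\Gamma_{j-1}+D_j+D_{j-1}.$$

Using $u_j-\bar y_j=(1-\gamma)(u_{j-1}-\bar y_j)$ and (15), we get

$$\Gamma_j\le(1-\gamma)(\Gamma_{j-1}+D_j+D_{j-1})+\omega-D_j\le(1-\gamma)\Gamma_{j-1}+2\omega.$$

Hence $\Gamma_J\le2L(1-\gamma)^J+2\delta L$. For $y\in C$, monotonicity gives

$$(\tilde Ay,u_J-y)\le\mathbb E(\tilde AZ_J,Z_J-y)\le\gamma D_J+\Gamma_J.$$

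It remains to note that $\|Ay-\tilde Ay\|_*\le\gamma RL$ and $\|u_J-y\|\le2$. ■

The main result follows.

**THEOREM 2.** Let $E$ be of matrix type, for example $\ell_\infty^n$ or a space of matrices with the spectral norm. Let $C\subseteq B$ be nonempty, closed and convex, and let $A$ be monotone and $L$-Lipschitz on $B$. For every $N\ge9$, Algorithm 2 with Algorithm 1 as the inner method, and with parameters depending only on $N$, evaluates $A$ at no more than $N$ points of $B$ and returns $u\in C$ with

$$G(u)\le\frac{c'L}{\ln N},$$

where $c'$ is an absolute constant.

**Proof.** Take $J=\lfloor\sqrt N\rfloor-1$, $\gamma=J^{-1/2}$ and $R=17$, and run Algorithm 1 for $J$ iterations at each call. The number of evaluations is $1+J(J+1)\le N$. By Theorem 1, Lemma 3 applies with $\delta=c/\ln J$. Thus

$$G(u_J)\le L\Big(\frac{3c}{\ln J}+2e^{-\sqrt J}+\frac{34}{\sqrt J}\Big).\qquad■$$

## CRITERION OF DIMENSION-FREE SOLVABILITY FOR ABSOLUTE NORMS

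From now on $C=B$. Consider deterministic methods that evaluate the operator at $N$ adaptively chosen points of $B$ and return a point of $B$; all other computations are free. Let $\operatorname{Err}_N(E)$ be the infimum, over these methods, of the worst gap over operators that are monotone and 1-Lipschitz on $B$.

A norm on $\mathbb R^n$ is *absolute* if it depends only on the absolute values of the coordinates. For such a space $E$, let $s(E)$ be the largest $k$ for which there are unit vectors $u_1,\dots,u_k$ with disjoint supports such that

$$\Big\|\sum_i\lambda_iu_i\Big\|\ge\frac12\sum_i|\lambda_i|\quad\forall\,\lambda\in\mathbb R^k.\tag{16}$$

For example, $s(\ell_1^n)=n$. For $1<p<\infty$, the spaces $\ell_p^n$ and the mixed spaces $\ell_p^n(\ell_\infty^m)$ satisfy $s(E)\le2^{p/(p-1)}$.

We use two known facts about a Banach lattice $X$.

- If $X$ does not have finite cotype, then for every $k$ it contains disjoint positive elements $f_1,\dots,f_k$ with $\|f_i\|\ge1$ and $\|\sum_if_i\|\le3/2$ [23, Sec. 1.f].
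- If $X$ contains no subspace isomorphic to $c_0$, then it has Pełczyński's property (V\*) [24]. That is, for every bounded set $K\subset X$ that is not relatively weakly compact, there are $\eta>0$, elements $h_t\in K$ and functionals $\psi_t\in X^*$, $t\in\mathbb N$, such that

$$\psi_t(h_t)\ge\eta,\qquad\sum_t|\psi_t(h)|\le\|h\|\quad\forall\,h\in X.\tag{17}$$

**THEOREM 3.** Let $E$ range over finite-dimensional spaces with absolute norms.

(a) For all $s_0\in\mathbb N$ and $\varepsilon>0$ there is $N=N(s_0,\varepsilon)$ such that $\operatorname{Err}_N(E)\le\varepsilon$ whenever $s(E)\le s_0$.

(b) If $s(E)\ge(N+2)^{N+1}$, then $\operatorname{Err}_N(E)\ge1/24$.

Consequently, $\operatorname{Err}_N(E)\to0$ uniformly on a family of such spaces if and only if $s(E)$ is bounded on this family.

**Proof.** (a) Fix $\delta\in(0,1)$. We describe an inner method for an operator $F$ that is monotone and 1-Lipschitz on $RB$. Let $y_0$ minimize $(F0,\cdot)$ on $B$. At step $i\ge1$, find $x_i\in C_i=\operatorname{conv}\{y_0,\dots,y_{i-1}\}$ with

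$$(Fx_i,x_i-y_j)\le\delta/2\quad(j<i).\tag{18}$$

This takes a number of evaluations that depends only on $i$ and $\delta$. Indeed, the values of $F$ on a fine net in $C_i$ and a partition of unity give a continuous operator within $\delta/4$ of $F$ on $C_i$. An exact solution of the variational inequality for this operator on $C_i$ exists and satisfies (18).

Evaluate $Fx_i$. If some distribution on $x_1,\dots,x_i$ has residual at most $\delta$, stop. Otherwise, the minimax theorem gives $y_i\in B$ with $(Fx_l,x_l-y_i)>\delta$ for all $l\le i$. Thus, until the method stops,

$$(Fx_i,x_i-y_j)>\delta\quad(j\ge i).\tag{19}$$

Put $\ell(y)=(F0,y-y_0)\ge0$. Inequality (18) with $j=0$ gives $\ell(x_i)\le3$. Then (19) with $j=i$ gives $\ell(y_i)\le5$.

We claim that there is $m=m(s_0,\delta)$ such that the method stops within $m$ steps whenever $R=m$ and $s(E)\le s_0$. This implies (a): apply the method to $F_j/\gamma$ in Algorithm 2, and use Lemma 3 with $\delta\le\varepsilon/4$, small $\gamma$ and large $J$.

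Suppose the claim is false. For each $m$ take a space $E_m$ with $s(E_m)\le s_0$ and an operator on its ball of radius $m$ for which the first $m$ steps do not stop. Let $X$ be the ultraproduct of the lattices $E_m^*$ along a free ultrafilter $\mathcal U$.

First we show that $X$ has finite cotype. Otherwise, take the elements $f_1,\dots,f_{s_0+1}$ from the first fact. They have disjoint nonnegative representatives: replace nonnegative representatives $f_i$ by $(f_i-\sum_{j\ne i}f_j)_+$. For some $m$ these satisfy $\|f_i\|_*\ge0.9$ and $\|\sum_if_i\|_*\le1.8$. Unit vectors $u_i$ that norm $f_i$ and lie in their supports then satisfy (16), which contradicts $s(E_m)\le s_0$.

Hence $X$ contains no copy of $c_0$. Moreover, if $q<\infty$ is a cotype of $X$, then

$$\lim_{\mathcal U}\kappa_k(E_m)=O(k^{-1/q}).\tag{20}$$

The vectors $Fx_i-F0$ of the successive runs define elements $d_i\in X$, and the points $y_j$ define functionals $\hat y_j\in X^*$. All have norm at most 1. By the bounds on $\ell$,

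$$\lim_{\mathcal U}(Fx_i,x_i-y_j)=\alpha_i-\tau_j-\hat y_j(d_i)$$

for some bounded sequences $(\alpha_i)$ and $(\tau_j)$.

The set $\{d_i\}$ is not relatively weakly compact. Otherwise, along a subsequence, $d_i\to d$ weakly and $\alpha_i\to\alpha$. Let $(\hat y,\tau)$ be a weak\* cluster point of $(\hat y_j,\tau_j)$. Passing to the limit first in $j$ and then in $i$, we get $\alpha-\tau-\hat y(d)\ge\delta$ from (19). The opposite order gives $\alpha-\tau-\hat y(d)\le\delta/2$ from (18), a contradiction.

Therefore (17) holds with $h_t=d_{i_t}$ for some indices $i_t$. Fix $a\ge1$, $\beta>0$ and $k$. For large $m$, Lemma 1 applies in $E_m$ to the points $x_{i_1},\dots,x_{i_k}$, whose dissipation is at most 2. For all jointly bounded $w_t\in E_m$ it gives

$$\sum_{t=1}^k(Fx_{i_t}-F0,w_t)\le k\eta_m,\qquad\eta_m=\frac4a+\frac{2a}\beta+8ae^\beta\Big(\kappa_k(E_m)+\frac1{\sqrt k}\Big).$$

Embed $E_m^k$ into the $\ell_\infty$-sum of $2^k$ copies of $E_m$ by $(w_t)\mapsto(\sum_t\epsilon_tw_t)_{\epsilon\in\{\pm1\}^k}$. The Hahn–Banach theorem gives $g_\epsilon\in E_m^*$ such that

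$$Fx_{i_t}-F0=\sum_\epsilon\epsilon_tg_\epsilon\quad(t\le k),\qquad\sum_\epsilon\|g_\epsilon\|_*\le k\eta_m.$$

These relations pass to $X$. By (17),

$$k\eta\le\sum_{t=1}^k\psi_t(d_{i_t})\le\sum_\epsilon\sum_{t=1}^k|\psi_t(g_\epsilon)|\le k\lim_{\mathcal U}\eta_m.$$

Divide by $k$ and let $k\to\infty$, using (20). Then let $\beta\to\infty$, and finally $a\to\infty$. We obtain $\eta\le0$, a contradiction. This proves (a).

(b) Put $m=N+1$ and $k=(N+2)^m$, and take $u_1,\dots,u_k$ as in (16). By the Hahn–Banach theorem there is $f$ with $\|f\|_*\le2$ and $(f,u_i)=1$ for all $i$. Let $f_i$ be the restriction of $f$ to the support of $u_i$. Since the norm is absolute, $\sum_i|(f_i,x)|\le2\|x\|$.

Let $x_1,\dots,x_N$ denote the queries of a method and $x_m$ its output. Put $I_0=\{1,\dots,k\}$. When $x_t$ has been chosen, split $I_{t-1}$ into $N+2$ equal parts. Since $t<N+2$, there is a nonzero $c_t\in\mathbb R^k$, constant on each part and zero outside $I_{t-1}$, such that $h_t=\sum_ic_t(i)f_i$ vanishes at $x_1,\dots,x_t$. Normalize it so that $\max_i|c_t(i)|=1$ and $c_t=1$ on one of the parts, which we call $I_t$. Define

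$$Ax=-h_1+\sum_{t=2}^m\big[(h_t,x)h_{t-1}-(h_{t-1},x)h_t\big].$$

At $x=x_j$ the terms with $t>j$ vanish, so each query can be answered when it is made. The linear part of $A$ is skew-symmetric, so $A$ is monotone. Its bilinear form is $\sum_{i,j}b_{ij}(f_i,x)(f_j,y)$, where

$$b_{ij}=\sum_{t=2}^m\big[(c_t(i)-c_{t-1}(i))\,c_{t-1}(j)-c_{t-1}(i)\,(c_t(j)-c_{t-1}(j))\big].$$

Each sequence $(c_t(i))_t$ consists of ones, then at most one number from $[-1,1]$, then zeros. Its total variation is at most 3. Hence $|b_{ij}|\le6$, and $A$ is 24-Lipschitz. For $y=u_i$ with $i\in I_m$ we have $Ay=-h_m$ and $(Ay,x_m-y)=1$. Dividing the operator and all the answers by 24 proves (b). ■

## LOWER ESTIMATE ON THE CUBE

To assess Theorem 2, we show that its logarithm cannot be replaced by a power of $N$.

**THEOREM 4.** For $n>N\ge1$,

$$\operatorname{Err}_N(\ell_\infty^n)\ge\frac1{32\,(3+4\ln(N+1))^2}.$$

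**Proof.** Put $m=N+1$ and $K=3+4\ln m$. For $P$ in the standard simplex $S_m$ define

$$p_i=m^{-2}+(1-m^{-1})P_i,\qquad r_i=\sum_{j>i}p_j,\qquad H_i(P)=\frac1K\sum_{j>i}p_j\big(\ln(p_ip_j)-3\big).$$

Then $r_0=1$ and $-r_i\le H_i\le0$. If $\sum_ih_i=0$, then $\sum_{i<j}(\lambda_i+\lambda_j)h_ih_j=-\sum_i\lambda_ih_i^2$ for all $\lambda$. Taking $\lambda_i=\ln p_i-1$, we find

$$(H'(P)h,h)=\frac{1-m^{-1}}K\sum_i\Big(\frac{r_i}{p_i}+1-\ln p_i\Big)h_i^2\ge\frac1{2K}\sum_i\frac{r_{i-1}}{p_i}h_i^2\ge\frac{\|h\|_1^2}{K^2}.$$

The last step uses the Cauchy–Schwarz inequality and

$$\sum_i\frac{p_i}{r_{i-1}}\le1+\sum_{i<m}\ln\frac{r_{i-1}}{r_i}\le1+2\ln m\le\frac K2.$$

Thus $H$ is strongly monotone on $S_m$. For $u\in\mathbb R^m$, let $P(u)$ be the unique solution of the variational inequality on $S_m$ with the operator $H-u$. Adding the inequalities for $u$ and $v$ gives

$$(P(u)-P(v),u-v)\ge K^{-2}\|P(u)-P(v)\|_1^2.$$

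So $P$ is monotone and $K^2$-Lipschitz from $\ell_\infty^m$ to $\ell_1^m$. If $P_j(u)>0$, then $H_j-u_j\le H_i-u_i$ for all $i$, whence

$$u_j\ge u_i-r_j\quad\forall\,i.\tag{21}$$

For the last index $j$ in the support of $P(u)$ we have $r_j<1/m$. Suppose that $u_j\le u_t-1/m$ for all $j>t$. Then (21) shows that $P(u)$ is supported in $\{1,\dots,t\}$. It is therefore the unique solution on this face of $S_m$, and it depends only on $u_1,\dots,u_t$.

Let $x_1,\dots,x_N$ denote the queries of a method and $x_m$ its output. When $x_t$ has been chosen, select an unused coordinate at which $|x_t|$ is largest. Let $\ell_t$ be this coordinate functional, with the sign for which $\ell_t(x_t)\ge0$. Put

$$u_i(x)=8\ell_i(x)-\frac im,\qquad Ax=\frac1{8K^2}\sum_{i=1}^mP_i(u(x))\,\ell_i.$$

This operator is monotone and 1-Lipschitz. For $j>t$ we have $\ell_j(x_t)\le\ell_t(x_t)$. Hence $Ax_t$ depends only on $\ell_1,\dots,\ell_t$, and each query can be answered when it is made.

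Choose $x^*\in B$ with $\ell_i(x^*)=-1$ for all $i$, and put $y=(x_m+x^*)/2$. Then $\ell_m(y)\ge-1/2$. If $P_j(u(y))>0$, then (21) gives $u_j(y)\ge u_m(y)-1$, so $\ell_j(y)\ge-3/4$. For these $j$ we have $\ell_j(x_m-y)=\ell_j(y)+1\ge1/4$. Therefore

$$G(x_m)\ge(Ay,x_m-y)\ge\frac1{32K^2}.\qquad■$$

Theorems 2 and 4 together give the following statement.

**COROLLARY 1.** Let $N(\varepsilon)$ be the least $N$ such that $\operatorname{Err}_N(\ell_\infty^n)\le\varepsilon$ for all $n$. Then $N(\varepsilon)$ is finite. There are absolute constants $c_2,c_3>0$ such that, for all sufficiently small $\varepsilon$,

$$\exp(c_2/\sqrt\varepsilon)\le N(\varepsilon)\le\exp(c_3/\varepsilon).$$

## CONCLUSIONS

A variational inequality whose operator is monotone and Lipschitz on a cube or a spectral ball can be solved to a given gap with a number of operator evaluations independent of the dimension. The standard estimates with a fixed strongly convex divergence cannot give this. It is achieved by letting the two-stage method build its divergence from the operator values. Among absolute norms, the only obstruction to a dimension-free deterministic rate is the presence of large copies of $\ell_1^k$ on disjoint vectors.

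These results concern information complexity. The absolute constants are large, and we make no claim of practical speed. The proof of Theorem 3(a) gives no explicit bound on $N(s_0,\varepsilon)$, and the lower estimates cover deterministic methods only. It remains open where the optimal rate on the cube lies between $1/\ln^2N$ and $1/\ln N$, and what replaces the criterion of Theorem 3 for arbitrary norms.

## REFERENCES

1. D. A. Nomirovskii, B. V. Rublyov, and V. V. Semenov, "Convergence of two-stage method with Bregman divergence for solving variational inequalities," Cybern. Syst. Analysis, Vol. 55, No. 3 (2019).
2. G. M. Korpelevich, "The extra-gradient method for finding saddle points and other problems," Ekonomika i Mat. Metody, Vol. 12, No. 4, 747–756 (1976).
3. L. D. Popov, "A modification of the Arrow–Hurwicz method for finding saddle points," Mat. Zametki, Vol. 28, No. 5, 777–784 (1980).
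4. A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," SIAM J. Optim., Vol. 15, 229–251 (2004).
5. Yu. Nesterov, "Dual extrapolation and its applications to solving variational inequalities and related problems," Math. Program., Vol. 109, 319–344 (2007).
6. V. V. Semenov, "A version of the mirror descent method to solve variational inequalities," Cybern. Syst. Analysis, Vol. 53, No. 2, 234–243 (2017).
7. C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," J. Complexity, Vol. 31, 1–14 (2015).
8. J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," in: Proc. 49th ACM Symp. on Theory of Computing (2017).
9. A. Ene, H. L. Nguyen, and A. Vladu, "Adaptive gradient methods for constrained convex optimization and variational inequalities," arXiv:2007.08840 (2020).
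10. A. Ene and H. L. Nguyen, "Adaptive and universal algorithms for variational inequalities with optimal convergence," arXiv:2010.07799 (2020).
11. P. Hájek, "Smooth functions on $c_0$," Israel J. Math., Vol. 104, 17–27 (1998).
12. J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," J. Mach. Learn. Res., Vol. 12, 2121–2159 (2011).
13. V. Gupta, T. Koren, and Y. Singer, "Shampoo: Preconditioned stochastic tensor optimization," in: Proc. 35th Int. Conf. on Machine Learning (2018).
14. H. Pfitzner, "Weak compactness in the dual of a C\*-algebra is determined commutatively," Math. Ann., Vol. 298, 349–371 (1994).
15. N. Doikov and Yu. Nesterov, "Affine-invariant contracting-point methods for convex optimization," Math. Program., Vol. 198, 115–137 (2023).
16. J. Hofbauer and W. H. Sandholm, "Stable games and their dynamics," J. Econ. Theory, Vol. 144, 1665–1693 (2009).
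17. A. Assos, I. Attias, Y. Dagan, C. Daskalakis, and M. Fishelson, "Online learning and solving infinite games with an ERM oracle," in: Proc. 36th Conf. on Learning Theory (2023).
18. A. S. Nemirovskii and D. B. Yudin, Problem Complexity and Efficiency of Optimization Methods [in Russian], Nauka, Moscow (1979).
19. W. Wu and C. Fang, "Randomized matvec lower bounds for simplex-based matrix games," arXiv:2610.02095 (2026).
20. T. Tsuchiya, "Minimax optimal regret in matrix games," arXiv:2611.31149 (2026).
21. A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," Math. Oper. Res., Vol. 35, 52–78 (2010).
22. N. Tomczak-Jaegermann, "The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$ $(1\le p<\infty)$," Studia Math., Vol. 50, 163–182 (1974).
23. J. Lindenstrauss and L. Tzafriri, Classical Banach Spaces II: Function Spaces, Springer, Berlin (1979).
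24. E. Saab and P. Saab, "On Pełczyński's properties (V) and (V\*)," Pacific J. Math., Vol. 125, 205–210 (1986).
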